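# Primal-dual network design in almost-linear time per phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing a minimum-cost subgraph with at least $f(S)$ edges in every cut $\delta(S)$, where $f$ is a proper function and no edge may be chosen twice. The primal-dual algorithm of Goemans, Goldberg, Plotkin, Shmoys, Tardos and Williamson has performance guarantee $2\mathcal H(f_{\max})$. It uses $f_{\max}$ phases, and the known time bounds for a phase are at least quadratic in the number $n$ of vertices. For any $0<\epsilon\le1$, we give a deterministic algorithm with guarantee $(2+\epsilon)\mathcal H(f_{\max})$ in which a phase takes $m^{1+o(1)}/\epsilon$ time and $\tilde O(n/\epsilon)$ evaluations of $f$, where $m\ge n$ is the number of edges. For survivable network design with arbitrary pairwise requirements, the total time is $f_{\max}m^{1+o(1)}/\epsilon$ after near-linear preprocessing of the requirements. The improvement is in running time; we do not improve Jain's ratio of 2.

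## 1 Introduction

Network design problems ask for the cheapest set of links that makes a network as well connected as its users require. We are given an undirected graph $G=(V,E)$ with $n$ vertices, $m\ge n$ edges and costs $c(e)\ge0$. We must choose at least $f(S)$ of the edges leaving each $S\subseteq V$, using each edge at most once. The main example is the *survivable network design problem*, in which $u$ and $v$ must be joined by $r(u,v)$ edge-disjoint paths, so that $f(S)=\max_{u\in S,v\notin S}r(u,v)$. This function is *proper*, a notion defined in Section 2. We write $f_{\max}=\max_Sf(S)$, $m'=\min\{m,nf_{\max}\}$ and $\mathcal H(k)=1+\frac12+\dots+\frac1k$. The time to evaluate $f$ is denoted by $\rho$, and $\tilde O$ hides factors polylogarithmic in $m$.

Williamson, Goemans, Mihail and Vazirani [18] gave a primal-dual $2f_{\max}$-approximation algorithm for proper functions, and Gabow, Goemans and Williamson [10] made it faster. Goemans et al. [11] improved the guarantee to $2\mathcal H(f_{\max})$. Jain [14] then obtained a guarantee of 2, still the best known, by solving a sequence of linear programs. Feldmann et al. [9] replaced his exact solver by multiplicative weights, but their time bound is a polynomial of high degree. For general requirements, the fastest implementations of a logarithmic guarantee that we know are those of [10, 11]. They take quadratic time even on sparse graphs with small requirements.

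| Requirements | Guarantee | Running time | Source |
|---|---|---|---|
| proper | $2$, or $2+\epsilon$ | many linear programs | [14], [9] |
| proper | $2\mathcal H(f_{\max})$ | $O(f_{\max}(nm'f_{\max}+n^2m'+n^2\rho))$ | [11] |
| proper | $(2+\epsilon)\mathcal H(f_{\max})$ | $\tilde O(f_{\max}(m+m'^{1+o(1)}+n\rho)/\epsilon)$ | this paper |
| pairwise | $2\mathcal H(f_{\max})$ | $O(f_{\max}(nm'+n\sqrt{m\log\log n}))$ | [10, 11] |
| pairwise | $(2+\epsilon)\mathcal H(f_{\max})$ | $\tilde O(f_{\max}(m+m'^{1+o(1)})/\epsilon)$ | this paper |

*Figure 1: Algorithms for the problem without multiple copies of edges. The last two rows omit the preprocessing of the requirements.*

Faster algorithms are known in special cases. Cole, Hariharan, Lewenstein and Porat [6] implement the primal-dual method for Steiner forest in near-linear time, with a small loss in the guarantee. The closest work to ours is that of Cole and Hariharan [5]. They use a Steiner cactus to speed up the algorithm of [18] in the uniform case, where one set of terminals has one common requirement. For $k$-edge-connected spanning subgraphs, Chalermsook et al. [4] give a $(2+\epsilon)$-approximation in $\tilde O((m+k^2n^{1.5})/\epsilon^2)$ time, and Zhou [19] gives a 2-approximation in $\tilde O(km+k^4n)$ time.

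Our main result is an almost-linear bound per phase for every proper function (Figure 1). Compared with [11], it saves a factor of about $n^2$ in the cut computations and a factor of about $n$ in the evaluations of $f$. For survivable network design with $f_{\max}=m^{o(1)}$ and constant $\epsilon$, the whole algorithm runs in time almost linear in the input. The price is the $\epsilon$ in the guarantee. Taking $\epsilon=1/\log^2m$ gives $2\mathcal H(f_{\max})+o(1)$ at a polylogarithmic cost in time.

The earlier algorithms recompute the minimal violated sets after every edge that they select. We do so only $O(\epsilon^{-1}\log n)$ times in a phase. In between, each minimal violated set grows within its *halo*, the family of violated sets containing no other minimal one. Halos and their closure under union and intersection appear in [8, 16]. Our main technical contribution is to represent all the halos of a proper function in linear space and to compute this representation in almost-linear time. The representation is in the spirit of Picard and Queyranne [17] and of Dinitz and Vainshtein [7]. Its computation uses recent algorithms for Gomory–Hu trees [1] and maximal isolating cuts [13]. Our edge-deletion stage adapts that of [10].

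Section 2 contains definitions and the structure of halos. Section 3 presents the algorithm and proves its guarantee. Section 4 shows how to compute the halos, and Section 5 treats the survivable network design problem.

## 2 Preliminaries and Definitions

Let $\delta(S)$ be the set of edges that *cross* $S$, that is, have exactly one end in $S$. Our problem is

$$
(IP)\qquad \min\sum_{e\in E}c(e)x(e)\quad\text{subject to}\quad x(\delta(S))\ge f(S)\ \ (S\subseteq V),\qquad x\in\{0,1\}^E .
$$

We assume that $(IP)$ is feasible, and let $Z^*$ be the value of its relaxation to $0\le x\le1$. Arithmetic on costs takes unit time. A set is passed to the subroutine for $f$ as a segment of an array of vertices.

A function $f:2^V\to\mathbf N$ is *proper* if $f(V)=0$, $f(S)=f(V-S)$ for all $S$, and $f(S\cup T)\le\max\{f(S),f(T)\}$ for disjoint $S,T$. Throughout, $f$ is proper. It follows that $f_{\max}=\max_vf(\{v\})$ and that

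$$
\text{for disjoint }S,T,\text{ the largest of }f(S),\ f(T),\ f(S\cup T)\text{ is attained at least twice.}\tag{1}
$$

A proper function is also weakly supermodular [11, Lemma 2.1]:

$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S-T)+f(T-S)\}.$$

For $B\subseteq E$, let $d_B(S)=|B\cap\delta(S)|$. We write $d$ for $d_B$, and $d(S,T)$ for the number of edges of $B$ between disjoint sets $S$ and $T$. Then

$$
\begin{aligned}
d(S)+d(T)&=d(S\cap T)+d(S\cup T)+2d(S-T,\,T-S)\\
&=d(S-T)+d(T-S)+2d(S\cap T,\,V-(S\cup T)).
\end{aligned}\tag{2}
$$

Fix $B$ and an integer $D\ge1$ such that $f(S)-d(S)\le D$ for all $S$. A set is *violated* if equality holds, and *active* if it is a minimal violated set. The complement of a violated set is violated. A set $T$ *splits* $S$ if $S\cap T$ and $S-T$ are both nonempty. The following lemma is standard [18].

**Lemma 2.1** If $S$ and $T$ are violated, then one of the following holds:

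(i) $S\cap T$ and $S\cup T$ are violated, and $d(S-T,T-S)=0$;

(ii) $S-T$ and $T-S$ are violated, and $d(S\cap T,V-(S\cup T))=0$.

In particular, no violated set splits an active set, and the active sets are disjoint.

*Proof:* Subtract the appropriate line of (2) from the weak supermodularity inequality, and use $f-d\le D$. If $T$ splits $S$, either case gives a violated proper subset of $S$. ∎

For an active set $C$, let $\mathrm{Halo}^+(C)$ be the family of violated sets that contain no other active set. Each member contains $C$ and is disjoint from the other active sets. A *component* is a connected component of $(V,B)$, and it is *idle* if it contains no active set. The *halo* $\mathrm{Halo}(C)$ consists of the members of $\mathrm{Halo}^+(C)$ that lie within one component.

**Lemma 2.2**

(a) Every active set lies within one component. The members of $\mathrm{Halo}^+(C)$ are exactly the sets $X\cup I$, where $X\in\mathrm{Halo}(C)$ and $I$ is a union of idle components.

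(b) Any two members of $\mathrm{Halo}(C)$ satisfy (i). Hence $\mathrm{Halo}(C)$ is closed under union and intersection.

(c) Each vertex belongs to members of at most two halos.

*Proof:* (a) If $Z$ is violated, some component $W$ has $f(Z\cap W)\ge f(Z)$. Since $d(Z)=d(Z\cap W)+d(Z-W)$, the set $Z\cap W$ is violated and $Z-W$ is a union of components. This proves the first statement and one inclusion. Conversely, idle components are not violated, so $f(I)<D\le f(X)$. Hence $f(X\cup I)=f(X)$ by (1).

(b) The difference of two members contains no active set, so (ii) fails.

(c) This is a form of the three-star lemma of [7]. The intersection of members $S,T$ of different halos contains no active set. So (ii) holds, and $S-T$ is in the same halo as $S$.

Suppose that members $S_1,S_2,S_3$ of three halos meet. Their intersection is a proper subset of a component, so some edge $xy\in B$ has $x$ in the intersection and $y$ outside it. By (ii), $y$ lies in at least one of any two of the sets. So $y$ lies in exactly two of them, say $S_1$ and $S_2$. Now $S_2-(S_1-S_3)$ and $S_3$ belong to different halos, and both contain $x$ but not $y$. This contradicts (ii). ∎

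A *layering* of $\mathrm{Halo}(C)$ is a sequence of disjoint nonempty *layers* $U_0=C,U_1,\dots,U_h$ such that each prefix $U_0\cup\dots\cup U_i$ is in the halo and each member of the halo is a union of layers. The next lemma shows that a layering determines the halo without further reference to $f$.

**Lemma 2.3** Let $Z\supseteq C$ be a union of layers. Then $Z\in\mathrm{Halo}(C)$ if and only if no edge of $B$ joins a layer inside $Z$ to an earlier layer outside $Z$.

*Proof:* Suppose $Z$ is in the halo. An edge from $U_j\subseteq Z$ to $U_i\not\subseteq Z$ with $i<j$ would contradict Lemma 2.2(b) for $Z$ and $U_0\cup\dots\cup U_i$.

Conversely, suppose the condition holds and $Z$ is not a prefix. Then some layer $U$ outside $Z$ is followed immediately by a layer $U'$ inside $Z$, and $d(U,U')=0$. Let $X$ be the prefix before $U$. It suffices to show that $X\cup U'$ is violated. For then exchanging $U$ and $U'$ gives another layering for which the condition holds, and repeated exchanges make $Z$ a prefix.

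Put $\alpha=d(X)$, $\beta=d(X\cup U)$ and $\gamma=d(X\cup U\cup U')$, so that $d(X\cup U')=\alpha+\gamma-\beta$. Let $p$ count the edges from $X$ to $V-(X\cup U)$, and let $p'$ count those from $X\cup U$ to $V-(X\cup U\cup U')$. Then

$$d(U)=\alpha+\beta-2p,\qquad d(U')=\beta+\gamma-2p',\qquad p+p'\ge\beta,$$

where the last inequality uses $d(U,U')=0$.

Call $U$ *wide* if $f(U)\ge\max\{\alpha,\beta\}+D$, and call $U'$ wide if $f(U')\ge\max\{\beta,\gamma\}+D$. If $U$ is not wide, then $\alpha=\beta$ by (1). If $U$ is wide, then $d(U)>\max\{\alpha,\beta\}$ because $U$ is not violated, and so $2p<\min\{\alpha,\beta\}$. The same statements hold for $U'$, with $\beta,\gamma,p'$. Since $p+p'\ge\beta$, the two layers are not both wide.

Suppose that $U'$ is not wide, so that $\beta=\gamma$ and $d(X\cup U')=\alpha$. We claim that $f(U')<\alpha+D$. If $U$ is not wide, this follows from $\alpha=\beta$. If $U$ is wide, it follows from $d(U')=2(\beta-p')\le2p<\alpha$. By (1), $f(X\cup U')=f(X)=\alpha+D$.

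Suppose that $U'$ is wide. Then $\alpha=\beta$, so $d(X\cup U')=\gamma$ and $d(U)=2(\beta-p)\le2p'<\gamma$. Hence $f(U)<\gamma+D$, and (1) gives $f(X\cup U')=f(X\cup U\cup U')=\gamma+D$. ∎

## 3 The Algorithm

### 3.1 The previous algorithm

The algorithm of [11] has one phase for each $D=f_{\max},\dots,1$. A phase starts with an edge set $B_0$, empty at first, such that $f-d_{B_0}\le D$. We call a set *initially violated* if it is violated for $B_0$. The phase adds a set $F\subseteq E-B_0$ that crosses every initially violated set, which lowers the bound to $D-1$.

The phase also constructs values $y(S)\ge0$, supported on initially violated sets, such that

$$\sum_{S:\,e\in\delta(S)}y(S)\le c(e)\qquad(e\in E-B_0).\tag{3}$$

A fractional solution of $(IP)$ puts weight at least $D$ on $\delta(S)-B_0$ for each such $S$. Therefore

$$\sum_Sy(S)\le Z^*/D.\tag{4}$$

To find $F$, the algorithm raises $y$ uniformly on the active sets, selects an edge when (3) becomes tight for it, and updates the active sets. At the end it deletes redundant edges. It achieves $c(F)\le2\sum_Sy(S)$, and summing (4) over the phases gives the guarantee $2\mathcal H(f_{\max})$. The updates dominate the running time, since each one examines up to $n$ flows.

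### 3.2 The improved algorithm

We keep these phases and change what happens inside them.

**Theorem 3.1** Let $f$ be proper and $0<\epsilon\le1$. There is a deterministic algorithm that finds a solution of $(IP)$ of cost at most $(2+\epsilon)\mathcal H(f_{\max})Z^*$. It has $f_{\max}$ phases, each taking $\tilde O((m+m'^{1+o(1)}+n\rho)/\epsilon)$ time.

The proof has three parts. First we divide a phase into $O(\epsilon^{-1}\log n)$ *rounds*. Then we give an edge-deletion stage and bound the cost. Finally, in Section 4, we prove the following statement, which is used once per round.

**Proposition 3.2** Suppose that $f-d_B\le D$, $D\ge1$ and $|B|=O(m')$. All active sets, with a layering of each halo, can be found deterministically in $m'^{1+o(1)}$ time and $O(n\log^3n)$ evaluations of $f$.

Put $\eta=\epsilon/3$, and start the phase with $B=B_0$ and $y=0$. The words "violated" and "active" refer to the current $B$, so the family of violated sets only shrinks during the phase. Halos, layers and components refer to $B$ at the start of the current round.

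A round begins by applying Proposition 3.2. If there is no active set, we go to the deletion stage. Otherwise, let $q$ be the number of active sets. Each active set $C$ receives a *territory* $T(C)=C$, which is *running* until it is *stopped*. A vertex is *foreign* to $C$ if it lies in another territory or is an end of an edge bought in this round by another territory. We repeat the following steps while fewer than $\eta q$ territories are stopped.

1. Raise $y$ uniformly on the running territories until (3) is tight for an edge $e=xw$ of $E-B$ with $x$ in a running territory $T=T(C)$ and $w\notin T$.
2. Add $e$ to $B$. We say that $T$ *buys* $e$, and call $w$ its *head*.
3. Let $T'$ be the smallest member of $\mathrm{Halo}^+(C)$ containing $T\cup\{w\}$. If $T'$ exists and has no vertex foreign to $C$, set $T(C)=T'$. Otherwise stop $T$; if $w$ lies in another running territory, stop that one too.

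**Lemma 3.3** The territories are disjoint, and every running territory is active. If $T(C)$ is stopped, then no member of $\mathrm{Halo}^+(C)$ is violated. The next round starts with at most $(1-\eta/2)q$ active sets.

*Proof:* We use induction on the steps. Every territory was once active, so no violated set splits it. No edge bought in the phase crosses a violated set. Hence a violated set with a vertex foreign to $C$ contains another territory and is not in $\mathrm{Halo}^+(C)$.

After $e$ is bought, a violated member of $\mathrm{Halo}^+(C)$ must contain $T\cup\{w\}$, and hence $T'$. So if $T$ is stopped, there is no such member. If $w\in T(C')$, then a violated member of $\mathrm{Halo}^+(C')$ would contain $w$ and therefore the foreign vertex $x$. So there is none in that family either.

Suppose that $T'$ replaces $T$. It is disjoint from the other territories and from the edges that they bought in this round. It contains both ends of each edge bought in this round by a territory of $C$. Thus it is violated. Its violated subsets belong to $\mathrm{Halo}^+(C)$ and therefore contain $T'$, so $T'$ is active. In either case, the other territories that remain running are not crossed by $e$ and remain active.

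An active set at the start of the next round contains some territory. If it contains a running one, it equals that territory. Otherwise it contains at least two stopped ones. At least $\eta q$ territories are stopped, and the bound follows. ∎

Since $(IP)$ is feasible, every running territory is crossed by an edge of $E-B$, so Step 1 is well defined. The inequalities (3) remain valid, and they are tight for all bought edges.

**Lemma 3.4** Apart from the call to Proposition 3.2, a round takes $\tilde O(m)$ time.

*Proof:* If $w$ is foreign, then $T$ stops at once. If $w$ lies in an idle component, then $T'$ is the union of $T$ and that component. Each idle component is scanned only once, because the first edge into it makes it part of a territory. If $w$ lies in a layer of $\mathrm{Halo}(C)$, Lemma 2.3 gives $T'$ by a search from that layer along edges to earlier layers outside $T$. In all other cases $T'$ does not exist.

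Each search either adds the layers it visits to $T(C)$ or is the last search for $C$. By Lemma 2.2(c), all the searches together take $O(m)$ time.

A vertex enters a territory at most once in a round, and that territory stops at most once. So for each edge, the rate of growth of the left side of (3) changes $O(1)$ times. We keep the times at which the edges will become tight in a heap. ∎

We turn to the deletion stage. Let $\mathcal L$ be the family of all sets that are territories at some time in the phase. A set is *born* when it first becomes a territory, and it is active at that moment. A set born later does not split it. Hence $\mathcal L$ is laminar and $|\mathcal L|<2n$. We regard $\mathcal L\cup\{V\}$ as a tree with root $V$.

Let $\ell(S)$ be the last round in which $S$ is a territory. A child $S$ of $A$ is a *$j$-child* if $\ell(S)\ge j$. We use three facts.

- **(L1)** If $S\subsetneq A$ are in $\mathcal L$, then $S$ is never a territory once $A$ is born. Indeed, territories only grow within a round, and no proper subset of $A$ is violated again.
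- **(L2)** A set crossed by an edge bought in round $j$ is never running again and has $\ell\le j$. So a set $S$ buys at most one edge, and does so in round $\ell(S)$. Moreover, if an edge bought by a child of $A$ crosses a $j$-child, then its buyer is a $j$-child.
- **(L3)** An edge bought by $S$ has both ends in the parent of $S$. Indeed, that parent is $V$ or is violated at its birth, which is no earlier than the purchase. Consequently, the bought edges with both ends in $A$ are exactly those bought by proper subsets of $A$.

In particular, a phase buys fewer than $2n$ edges, so $|B|=O(m')$ at all times.

Let $F$ initially contain all edges bought in the phase. If the $j$-children of $A$ are $S_1,\dots,S_r$, with $r\ge1$, define

$$\Delta(A,j)=\sum_{i=1}^r(d_F(S_i)-2)-(d_F(A)-2).$$

Let $r'$ be the number of edges of $F$ bought by the $S_i$. Among these edges and the edges of $F$ crossing $A$, let $\beta$ be the number of ends lying in $A-\bigcup_iS_i$. By (L2) and (L3), no other edge of $F$ crosses any $S_i$. Therefore

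$$\sum_id_F(S_i)=d_F(A)+2r'-\beta,\qquad \Delta(A,j)=2-2(r-r')-\beta.\tag{5}$$

Suppose that $\Delta(A,j)>0$. Then $r'=r$ and $\beta\le1$. If the edge bought by $S_i$ has its head in $S_l$, then $S_l$ bought its own edge earlier, while it was still violated. So following heads from any $S_i$ eventually leads out of $\bigcup_iS_i$.

It follows that $\beta=1$ and that exactly one of the $r$ edges, say $e(A,j)$, has its head outside $\bigcup_iS_i$. The other $r-1$ edges connect $S_1,\dots,S_r$, viewed as single nodes. Every edge of $F$ crossing $A$ has an end in $\bigcup_iS_i$.

The deletion stage processes the sets $A\in\mathcal L$, parents before children. If $\Delta(A,j)>0$ for some $j$, it takes the largest such $j$ and deletes $e(A,j)$ from $F$.

**Lemma 3.5** After the deletion stage, $F$ crosses every initially violated set. The stage takes $\tilde O(n)$ time.

*Proof:* The first statement holds before the stage. Suppose that it first fails when $e=e(A,j)$ is deleted. Let $F$ be the edge set just before this deletion, and let $Z$ be an initially violated set that only $e$ crosses. By (L3), all bought edges with both ends in $A$ are still in $F$.

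We first show that $Z$ splits no $S_i$. Otherwise, by Lemma 2.1, one of $S_i\cap Z$ and $S_i-Z$ is initially violated. Since $S_i$ was active at its birth, an edge bought by then crosses this subset but does not cross $S_i$. That edge has both ends in $S_i$ and crosses $Z$, which is impossible.

Since $F-\{e\}$ connects the $S_i$, we may replace $Z$ by its complement if necessary and assume that it misses all of them. By Lemma 2.1, one of $Z-A$ and $Z\cap A$ is initially violated.

Suppose that $Z-A$ is. An edge of $F$ crosses it, and this edge is not $e$, so its other end is in $Z\cap A$. The edge thus crosses $A$ and has no end in $\bigcup_iS_i$, a contradiction.

Suppose that $Z\cap A$ is. By (L1), $A$ is born after round $j$ begins, so no edge bought before round $j$ crosses $A$. If such an edge crossed $Z\cap A$, it would have both ends in $A$, belong to $F$ and cross $Z$. It would then equal $e$, but $e$ was bought in round $j$ or later. Hence $Z\cap A$ is violated when round $j$ begins, and so it contains a territory of that round. By (L1), the child of $A$ containing this territory is a $j$-child. This contradicts the choice of $Z$.

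For the time bound, number the vertices so that every member of $\mathcal L$ is an interval. In a range-counting structure, store the ends of the retained edges bought by children of $V$ and by children of sets already processed. When $A$ is processed, the stored ends in $A$ are exactly those of the edges of $F$ crossing $A$. One query per child counts them, and binary search locates the heads of the edges bought by the children. We then scan the children in decreasing order of $\ell$, maintaining $r-r'$ and $\beta$. This costs $O(\log n)$ per child. ∎

The tree of $\mathcal L$ is built during the rounds with a union-find structure, within the time bound of Lemma 3.4.

**Lemma 3.6** The final set $F$ satisfies $c(F)\le\frac2{1-\eta}\sum_Sy(S)$.

*Proof:* After $A$ is processed, $\Delta(A,j)\le0$ for all $j$. For $j$ larger than the chosen value, the deletion does not increase $\Delta$. For the other values, $r'<r$ in (5). Later deletions remove no edge crossing $A$ or a child of $A$.

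Consider a moment in round $j$, and let $\mathcal T$ be the family of the $q$ territories, running or stopped. Let $\mathcal A$ consist of these sets and their ancestors. We claim that for $A\in\mathcal A-\mathcal T$, the children of $A$ that belong to $\mathcal A$ are exactly its $j$-children.

By (L1), they are $j$-children. Conversely, a $j$-child $S\notin\mathcal T$ either becomes a territory later or was replaced earlier in round $j$. In the first case, $S$ is violated now, so it contains a member of $\mathcal T$ and belongs to $\mathcal A$. In the second case, its parent $A$ lies inside a member of $\mathcal T$, which is impossible. This proves the claim.

Sum the inequalities $\Delta(A,j)\le0$ over all $A\in\mathcal A-\mathcal T$ other than $V$. The sum telescopes to

$$\sum_{T\in\mathcal T}(d_F(T)-2)\le\sum_{S\text{ a }j\text{-child of }V}(d_F(S)-2)\le0,$$

where the last inequality is (5) with $A=V$.

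All edges of $F$ are tight, so $c(F)=\sum_Sy(S)d_F(S)$. When the running territories are raised by $\theta$, this sum grows by at most $2q\theta$, while $\sum_Sy(S)$ grows by at least $(1-\eta)q\theta$. ∎

*Proof of Theorem 3.1:* By Lemma 3.5, each phase lowers the bound on $f-d_B$ by one, so the final edge set is feasible. Since $2/(1-\eta)\le2+\epsilon$, Lemma 3.6 and (4) bound the cost of phase $D$ by $(2+\epsilon)Z^*/D$. By Lemma 3.3, a phase has $O(\epsilon^{-1}\log n)$ rounds. The time bound follows from Proposition 3.2 and Lemmas 3.4 and 3.5. ∎

## 4 Finding the Active Sets and Their Halos

We now prove Proposition 3.2, with $B$ and $D$ fixed. A *minimum $u$–$v$ cut* is a set that contains exactly one of $u,v$ and minimizes $d$. Its value is denoted by $\lambda(u,v)$. The smallest such set containing $u$ is denoted by $\mu(u,v)$.

We use the following results. The algorithms in (T1)–(T3) are deterministic and take almost-linear time for polynomially bounded integer capacities.

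- **(T1)** One can find a maximum $s$–$t$ flow [3]. From it one obtains a chain of minimum $s$–$t$ cuts containing $s$, running from the smallest to the largest, that separates every pair of vertices separated by any minimum $s$–$t$ cut [17].
- **(T2)** One can find a Gomory–Hu tree [1, Theorem 1.1]. The two sides of a tree edge $ab$, called *fundamental sets*, are minimum $a$–$b$ cuts, and their value is the weight of the edge. The minimum weight on the tree path from $u$ to $v$ is $\lambda(u,v)$. We join different components by tree edges of weight zero.
- **(T3)** In a connected graph with at least two terminals, an *isolating cut* for a terminal is a set containing it and no other terminal. For all terminals at once, one can find the smallest isolating cut of minimum value [2, 15] and the largest one [13, Theorem 3.1]. The smallest ones are disjoint, and no vertex lies in three of the largest [13, Lemma 3.3]. We apply this to each component separately. If a component has just one terminal, both cuts are the whole component.
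- **(T4)** If $Y$ is a minimum $u$–$v$ cut and $x,x'\in Y$ are distinct, then some proper subset of $Y$ is a minimum $x$–$x'$ cut [12].

### 4.1 Heavy classes

For an integer $j\ge0$, a *$j$-class* is an equivalence class of the relation $\lambda(u,v)\ge j$, where $\lambda(u,u)=\infty$. A *$j$-cut* is a set $Y$ with $d(Y)=j$ that splits a $j$-class. It is a minimum cut for some pair of vertices, and it splits no $(j+1)$-class.

A $j$-cut splits only one $j$-class. Otherwise, apply (T4) to vertices of $Y$ in two such classes. This gives a subset of $Y$ of value less than $j$ that splits one of the two classes, which is impossible.

Call a $(j+1)$-class $K$ *$j$-heavy* if $f(K)\ge j+D$. If a $j$-cut $Y$ splits the $j$-class $Q$, its *content* is the family of $j$-heavy classes contained in $Y\cap Q$.

**Lemma 4.1**

(a) Every $j$-class $Q$ has $f(Q)<j+D$. If $Q$ contains one $j$-heavy class, then it contains two.

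(b) Every violated set $Z$ is a $d(Z)$-cut with nonempty content.

(c) Two $j$-cuts with the same content are both violated or both not violated.

(d) Every $j$-cut with nonempty content contains a violated set.

*Proof:* (a) The class $Q$ is a subtree of the Gomory–Hu tree. So $V-Q$ is a disjoint union of fundamental sets of value less than $j$, and each of them has $f<j+D$. If $K$ were the only $j$-heavy class in $Q$, then $f(Q-K)<j+D\le f(K)$, contradicting (1).

(b), (c) Let $d(Y)=j$. If $Y$ splits no $j$-class, then $f(Y)<j+D$ by (a). Otherwise, let $Y^*$ be the union of its content. The set $Y-Y^*$ is a disjoint union of $j$-classes and of $(j+1)$-classes that are not $j$-heavy. Hence $f(Y-Y^*)<j+D$. By (1), $Y$ is violated exactly when $f(Y^*)\ge j+D$.

(d) If the content is a single class, this criterion shows that the cut itself is violated. Otherwise, apply (T4) to vertices from two classes of the content. This gives a smaller $j$-cut with nonempty content, and we use induction. ∎

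The classes for all $j$ form a laminar family of fewer than $2n$ distinct sets. We obtain it by merging along the edges of a Gomory–Hu tree in decreasing order of weight. By (a), a class can be $j$-heavy only for the level $j$ at which it is merged into a larger class. So $O(n)$ evaluations of $f$ identify all heavy classes. Choose one vertex from each inclusion-minimal heavy class, and call these vertices *terminals*.

**Lemma 4.2** Compute the smallest minimum isolating cut of each terminal. The active sets are exactly those of these cuts that are violated.

*Proof:* Let $C$ be active, with $d(C)=j$. By Lemma 4.1(b), we can choose terminals $u$ and $v$ in classes belonging to the contents of $C$ and $V-C$, respectively. Then $\lambda(u,v)=j$.

Suppose that $C$ contains another terminal $x$. By (T4), there is a minimum $u$–$x$ cut $Y\subsetneq C$. Let $w$ be the one of $u,x$ that lies in $Y$, and let $K$ be its minimal heavy class, say $i$-heavy. The other terminal is not in $K$, so $d(Y)\le i$. Let $Q\supseteq K$ be the $i$-class of $w$.

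If $Y$ splits $Q$, then $Y$ is an $i$-cut with nonempty content. Otherwise $Q\subseteq C$. We then apply (T4) to $w$ and a vertex of a second $i$-heavy class in $Q$, and again obtain an $i$-cut with nonempty content properly inside $C$. In both cases, Lemma 4.1(d) contradicts the minimality of $C$.

Thus $C$ isolates $u$. It has minimum value, because every isolating cut for $u$ separates $u$ from $v$. The smallest minimum isolating cut for $u$ is therefore a subset of $C$ and a $j$-cut with nonempty content. By Lemma 4.1(d), it equals $C$.

Conversely, if the cut computed for $u$ is violated, it contains an active set. The terminal of that active set must be $u$, so the two sets are equal. ∎

### 4.2 Enclosing the halos

We next find regions that contain the halos and overlap little.

**Lemma 4.3** For each $Z\in\mathrm{Halo}(C)$, there are $u\in Z$ and $v\notin Z$ such that $\lambda(u,v)=d(Z)$, $\mu(u,v)\in\mathrm{Halo}(C)$, and $\mu(v,u)$ contains an active set other than $C$.

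*Proof:* Let $j=d(Z)$, and choose $v$ in a class of the content of $V-Z$. For every $u$ in a class of the content of $Z$, we have $\lambda(u,v)=j$. Moreover, $\mu(u,v)\subseteq Z$ and $\mu(v,u)\subseteq V-Z$ are $j$-cuts with nonempty content. By Lemma 4.1(d), the first contains $C$ and the second contains another active set.

Choose $u$ so that $M=\mu(u,v)$ is as large as possible. Suppose that some other choice $u'$ is not in $M$, and put $M'=\mu(u',v)$. If $u\in M'$, then $M\subsetneq M'$, a contradiction. Otherwise, $M-M'$ and $M'-M$ separate $u$ and $u'$, respectively, from $v$. By (2), $M-M'$ is a minimum $u$–$v$ cut. It is smaller than $M$ because $C\subseteq M\cap M'$, again a contradiction.

Thus $M$ and $Z$ have the same content, and $M$ is violated by Lemma 4.1(c). ∎

Number the active sets $0,1,\dots,q-1$. For each of the first $4\lceil\log_2n\rceil+1$ primes and each residue modulo that prime, form a *marking*: the active sets whose numbers have that residue are unmarked, and all the others are marked. There are $O(\log^3n)$ markings.

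Given an active set $C$ and at most four others, some marking leaves $C$ unmarked and marks those others. Indeed, the product of the differences of their numbers from that of $C$ is nonzero and less than $n^4$ in absolute value. So one of the primes does not divide it.

For each marking, we do the following.

1. Put $\omega(v)=n+1$ if $v$ is in a marked set, and $\omega(v)=1$ otherwise. Give each edge of $B$ capacity $N=\omega(V)+1$. Join each $v\in V$ to a new vertex $z$ with capacity $\omega(v)$. A set $S\subseteq V$ then has cut value $Nd(S)+\omega(S)$.
2. Compute a Gomory–Hu tree of this graph, and evaluate $f$ on its fundamental sets avoiding $z$. For an unmarked $C$, let $X(C)$ be the largest of these sets that belongs to $\mathrm{Halo}(C)$. If there is none, or if $C$ is marked, put $X(C)=C$.
3. In $(V,B)$, contract each $X(C)$ to a terminal, and compute the largest minimum isolating cuts.

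In Step 2, the fundamental sets avoiding $z$ form a laminar family. A pass over the tree gives, for each of them, the value of $d$, the number of active sets it contains, and whether it lies in one component. So membership in a halo is easy to test. The sets $X(C)$ are disjoint, because each misses the other active sets and intersecting fundamental sets are nested.

Let $R(C)\subseteq V$ be the union, over all markings, of the cuts found for $C$ in Step 3. It lies in the component of $C$ and misses the other active sets. By (T3), each vertex lies in $O(\log^3n)$ of these regions.

**Lemma 4.4** The region $R(C)$ contains every member of $\mathrm{Halo}(C)$.

*Proof:* Let $H$ be the largest member. Take $u,v$ from Lemma 4.3 for $Z=H$, and let $C'$ be an active set in $\mu(v,u)$. By Lemma 2.2(c), at most three halos other than that of $C$ have a member containing $u$ or $v$. Consider a marking that marks their active sets and $C'$, and leaves $C$ unmarked.

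In the graph of Step 1, take the side $S$ of a minimum $u$–$v$ cut that avoids $z$. Since $N>\omega(V)$, we have $d(S)=\lambda(u,v)$. So $S$ contains $\mu(u,v)$ or $\mu(v,u)$. Since $\omega(\mu(u,v))\le n<\omega(\mu(v,u))$, it follows that $S=\mu(u,v)$. This cut is unique, so it is a fundamental set. Hence $u\in X(C)\subseteq H$.

Next we show that $H$ misses $Y=X(C'')$ for every $C''\ne C$. This is clear if $Y=C''$. Otherwise $C''$ is unmarked, so $u,v\notin Y$. Also, $Y$ is a minimum $a$–$b$ cut in the graph of Step 1 for some $a\in Y$ and $b\notin Y$. Both $H\cup Y$ and $H-Y$ separate $u$ from $v$, so (2) gives

$$d(Y\cap H)\le d(Y),\qquad d(Y-H)\le d(Y).$$

If $Y$ met $H$, both of these sets would have smaller $\omega$-weight than $Y$. The one containing $a$ would be a cheaper $a$–$b$ cut, a contradiction.

Thus $H$ is an isolating cut for $X(C)$. Let $R$ be the cut found for $C$ in Step 3. The set $H\cap R$ separates $u$ from $v$, so $d(H\cap R)\ge d(H)$. By (2), $d(H\cup R)\le d(R)$. The maximality of $R$ now gives $H\subseteq R$. ∎

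### 4.3 Computing the layers

Fix an active set $C$. Contract $C$ to a vertex $s$ and $V-R(C)$ to a vertex $t$. The second set is nonempty, because the violated set $V-C$ contains another active set. The induced requirement function is proper and still satisfies $f-d\le D$, so Lemma 4.1 applies to the contracted graph. By Lemma 4.4, its violated sets avoiding $t$ are exactly the members of $\mathrm{Halo}(C)$. In particular, they all contain $s$.

Compute a Gomory–Hu tree of the contracted graph, and evaluate $f$ on the fundamental sets avoiding $t$. The violated ones form a chain $S_1\subsetneq\dots\subsetneq S_h$, and their tree edges $a_lb_l$ lie in this order on the path from $s$ to $t$. Here $a_l\in S_l$. Put $S_0=\{s\}$, and let $S_{h+1}$ consist of all vertices except $t$.

For $0\le i\le h$ and $l\in\{i,i+1\}\cap\{1,\dots,h\}$, define

$$\mathcal M(i,l)=\{Y:\ S_i\subseteq Y\subseteq S_{i+1},\ a_l\in Y,\ b_l\notin Y,\ d(Y)=d(S_l)\}.$$

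**Lemma 4.5** We have $h\ge1$. For each $i$, the members of $\mathrm{Halo}(C)$ between $S_i$ and $S_{i+1}$ are exactly the members of the families $\mathcal M(i,l)$.

*Proof:* Let $Z$ be violated. We first repeat an argument of [10] and [11, Lemma 3.10]. Some connected component $P$ of the tree restricted to $Z$ has $f(P)\ge f(Z)$. The complement of $P$ is a disjoint union of fundamental sets whose tree edges cross $Z$. One of them, say $S$, has $f(S)\ge f(Z)$. Also $d(S)\le d(Z)$, because $Z$ separates the ends of its tree edge. Hence $S$ is violated and $d(S)=d(Z)$.

So $Z$ is a minimum $a_l$–$b_l$ cut for some $l$. Taking $Z=\{s\}$ shows that $h\ge1$. Now suppose $S_i\subseteq Z\subseteq S_{i+1}$. Both $a_l$ and $b_l$ are in $Z$ when $l<i$, and neither is when $l>i+1$. Therefore $l\in\{i,i+1\}$ and $Z\in\mathcal M(i,l)$.

Conversely, let $Y\in\mathcal M(i,l)$, and write $a=a_l$, $b=b_l$ and $j=d(S_l)$. The sets $Y$ and $S_l$ are nested; call them $Y_1\subseteq Y_2$. They are $j$-cuts that split the $j$-class $Q$ containing $a$ and $b$. By Lemma 4.1(c), it suffices to show that they have the same content.

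Suppose that $x\in Y_2-Y_1$ belongs to a $j$-heavy class in $Q$. Then $\lambda(x,a)=\lambda(x,b)=j$. The tree path from $x$ to the nearer of $a,b$ has an edge of weight $j$. The side $W$ of that edge containing $x$ contains neither $a$ nor $b$.

Since $W\cup Y_2$ separates $a$ from $b$, (2) shows that $W'=W\cap Y_2$ has $d(W')\le j$. Since $Y_1-W'$ also separates $a$ from $b$, (2) gives $d(W'-Y_1)\le j$. The set $W'-Y_1$ contains $x$ but not $a$, so it is a $j$-cut with nonempty content. By Lemma 4.1(d), it contains a violated set. That set avoids both $s$ and $t$, which is impossible. ∎

*Proof of Proposition 3.2:* The family $\mathcal M(i,l)$ is the family of minimum cuts between $S_i\cup\{a_l\}$ and the set consisting of $b_l$ and all vertices outside $S_{i+1}$. Contract these two sets, discard the edges between them, and compute the chain given by (T1). Only edges with an end in $S_{i+1}-S_i$ take part. So all these flow problems together have size linear in that of the contracted graph.

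For $i<h$, extend each of the chains for $i$ so that it begins with $S_i$ and ends with $S_{i+1}$. If there are two chains, $(Y_g)$ and $(Y'_{g'})$, replace them by the single chain consisting of $S_i$ and the sets

$$Y_{g-1}\cup(Y_g\cap Y'_{g'}).$$

This chain is obtained by sorting the vertices lexicographically by their positions in the two chains. It separates every pair that either chain separates, and its sets belong to the halo by Lemma 2.2(b). For $i=h$, use the one chain for $\mathcal M(h,h)$. Concatenate the chains for $i=0,\dots,h$. The layers are $C$ and the nonempty differences of consecutive sets.

Every prefix is then in the halo. Now let $Z$ be any member of the halo. The set $(Z\cap S_{i+1})\cup S_i$ is a member lying between $S_i$ and $S_{i+1}$, and it agrees with $Z$ on $S_{i+1}-S_i$. By Lemma 4.5 and (T1), it splits no layer. For $i=h$, it also lies within the last set of the chain. Thus $Z$ is a union of layers, and we have a layering.

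Section 4.1 uses one Gomory–Hu tree, one application of (T3) and $O(n)$ evaluations of $f$. Section 4.2 uses the same for each of $O(\log^3n)$ markings, with polynomially bounded capacities. The contracted graphs of this section have $O(n\log^3n)$ vertices and $O(m'\log^3n)$ edges in total, and they need at most one evaluation per vertex. All evaluations come in batches that are laminar families, and the sets of a batch can be presented as segments of one array. The stated bounds follow. ∎

## 5 Survivable Network Design

For pairwise requirements, we can evaluate $f$ on a whole batch at once, which removes the term in $\rho$.

**Theorem 5.1** Consider a feasible instance of the survivable network design problem with $p$ pairs of positive requirement, and let $0<\epsilon\le1$. A solution that uses each edge at most once and costs at most $(2+\epsilon)\mathcal H(f_{\max})Z^*$ can be found deterministically in time

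$$\tilde O\!\left(p+\frac{f_{\max}}{\epsilon}\left(m+m'^{1+o(1)}\right)\right).$$

*Proof:* Replace the pairs by a maximum-weight spanning forest of the graph that they form, with the requirements as weights. This leaves fewer than $n$ pairs. It does not change $f$, since any cut separating a discarded pair also separates a retained pair of at least the same requirement.

A batch in Section 4 is a laminar family of subsets of a ground set $R$, which is either $V$ or a region $R(C)$. Represent it by a tree with root $V$, and attach each vertex to the smallest set containing it. The sets that separate a pair are those on the tree path between its two attachment points, excluding their lowest common ancestor.

Process the pairs that have an end in $R$ in decreasing order of requirement. For each pair, assign its requirement to the sets on its path that have no value yet, skipping the other sets with a union-find structure. Sets that receive no value have $f=0$. This evaluates the batch in time near-linear in $|R|$ plus the number of pairs processed.

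A round has $O(\log^3n)$ batches on $V$ and one batch per region, and each vertex lies in $O(\log^3n)$ regions. So all evaluations in a round take $\tilde O(n)$ time, and the result follows from the proof of Theorem 3.1. ∎

## References

[1] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan, and W. Yuan. Deterministic almost-linear-time Gomory–Hu trees. arXiv:2507.20354, 2025.

[2] A. Abboud, R. Krauthgamer, and O. Trabelsi. Subcubic algorithms for Gomory–Hu tree in unweighted graphs. In *Proceedings of STOC*, 2021.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS*, 2023.

[4] P. Chalermsook, C.-C. Huang, D. Nanongkai, T. Saranurak, P. Sukprasert, and S. Yingchareonthawornchai. Approximating $k$-edge-connected spanning subgraphs via a near-linear time LP solver. arXiv:2205.14978, 2022.

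[5] R. Cole and R. Hariharan. A fast algorithm for computing Steiner edge connectivity. In *Proceedings of STOC*, 2003.

[6] R. Cole, R. Hariharan, M. Lewenstein, and E. Porat. A faster implementation of the Goemans–Williamson clustering algorithm. In *Proceedings of SODA*, 2001.

[7] Y. Dinitz and A. Vainshtein. The connectivity carcass of a vertex subset in a graph and its incremental maintenance. In *Proceedings of STOC*, 1994.

[8] J. Fakcharoenphol and B. Laekhanukit. An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem. *SIAM Journal on Computing*, 41, 2012.

[9] A. E. Feldmann, J. Könemann, K. Pashkovich, and L. Sanità. Fast approximation algorithms for the generalized survivable network design problem. arXiv:1604.07049, 2016.

[10] H. N. Gabow, M. X. Goemans, and D. P. Williamson. An efficient approximation algorithm for the survivable network design problem. *Mathematical Programming*, 82:13–40, 1998.

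[11] M. X. Goemans, A. V. Goldberg, S. A. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. Full version of the paper in *Proceedings of SODA*, pages 223–232, 1994.

[12] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 9:551–570, 1961.

[13] Z. He, S.-E. Huang, and T. Saranurak. Cactus representations in polylogarithmic max-flow via maximal isolating mincuts. arXiv:2311.10706, 2023.

[14] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[15] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In *Proceedings of FOCS*, 2020.

[16] Z. Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Transactions on Algorithms*, 9, 2012.

[17] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 13:8–16, 1980.

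[18] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 15:435–454, 1995.

[19] Z. Zhou. Minimum-cost $k$-arborescence packing in $\tilde O(km+k^4n)$ time. arXiv:2611.08256, 2026.
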